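# Optimal Dimension Bounds for Tournaments from Contraction Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tournament is represented in $d$ dimensions if it is the sign pattern of a real skew symmetric matrix of rank at most $d$. Rajkumar, Veerathu and Mir proved that $2\mu+2$ dimensions suffice, where $\mu$ is the size of the flip feedback node set. We strengthen their theorem to a bound that can be read off any contraction sequence of the tournament. We assign an explicit weight to each complete multipartite graph, and show that the dimension is at most the largest weight that occurs inside a red graph of the sequence. This bound is optimal for every sequence of red graphs. As special cases, the largest dimension is exactly $2\lceil m/2\rceil+2$ among tournaments with $\mu\le m$, and exactly $2k+2$ among tournaments of twin-width at most $k$. On some $n$-node tournaments the earlier bound is $(2-o(1))n$ and ours is $4$. The main tool is a skew symmetric counterpart of the Lovász–Saks–Schrijver theorem on orthogonal representations. We also obtain sharp bounds for forbidden configurations and for sign rank.

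## 1 Introduction

Low dimensional models of pairwise preferences give each item a vector, and decide each comparison by the sign of a skew symmetric form. Let $\dim(T)$ be the least dimension in which such a model produces the tournament $T$. Rajkumar, Veerathu and Mir [1] asked how this algebraic quantity is controlled by the structure of $T$. Their upper bound for a general tournament is
$$\dim(T)\le 2\mu(T)+2. \tag{1}$$
Here $\mu(T)$ counts the nodes that beat an earlier node, after the best choice of an ordering and of a cut to reverse. Their proof starts from a transitive tournament and spends two new dimensions on each such node. This leaves two questions.

*1) When can a dimension that was spent on one part of a tournament be used again on another?*

*2) What is the exact number of dimensions that this leads to?*

We answer the first question with contraction sequences. Merge the nodes into larger and larger parts. At each stage, join two parts by a *red edge* if the tournament has edges between them in both directions. We define a weight $w(\Gamma)$ for each red graph $\Gamma$, and prove in Theorem 3 that
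$$\dim(T)\le \max_\Gamma w(\Gamma). \tag{2}$$
Only the heaviest stage matters, however many stages there are. Merging the nodes from left to right already improves (1) to $2\lceil\mu(T)/2\rceil+2$. Other sequences can improve it by a factor linear in the number of nodes.

For the second question, Theorem 5 shows that (2) is optimal for every sequence of red graphs. No other monotone function of the red graphs gives a smaller valid bound, on any sequence. In particular, we determine the exact worst-case dimension in terms of $\mu$ and in terms of twin-width.

**Organization of the Paper:** Sections 2 and 3 give background and definitions. Section 4 identifies the weight of a graph with a geometric quantity. Section 5 proves (2) and its optimality. Section 6 derives the exact bounds, and Section 7 concludes. The proof of the geometric theorem is in the Appendix.

## 2 Related Work

**Tournament Representations:** Besides proving (1), the authors of [1] showed that the tournaments of dimension $2$ are those in the flip class of a transitive tournament. They also used Forster's theorem [4] to show that doubly regular cones on $n$ nodes have dimension $\Omega(\sqrt n)$. We improve their upper bound theorem, and make no claim about doubly regular cones.

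**Sign Rank:** Alon, Frankl and Rödl [2] bounded sign rank by the number of sign changes in a row, and showed that it is linear in the worst case. Alon, Moran and Yehudayoff [3] gave bounds in terms of VC dimension and matrix size. Esperet, Harms and Kupavskii [5] showed that classes of structurally bounded expansion have bounded sign rank. Our aim is to find exact values.

**Contraction Sequences:** Twin-width was introduced by Bonnet, Kim, Thomassé and Watrigant [6]. Measuring red graphs by parameters other than the maximum degree follows Bonnet, Kwon and Wood [7]. Geniet and Thomassé [8] proved that a hereditary class of tournaments has bounded twin-width exactly when it has at most exponentially many non-isomorphic members of each order. This includes all classes of bounded cutwidth, pathwidth or clique-width.

**Orthogonal Representations:** Lovász, Saks and Schrijver [9] determined when a graph has vectors in general position in Euclidean $\mathbb R^d$ with adjacent vertices orthogonal. The condition is that it has no complete bipartite subgraph on $d+1$ vertices. We borrow their ideas of choosing the vectors one at a time and of exchanging two consecutive choices. For a skew symmetric form every vector is orthogonal to itself. The answer is therefore different, and involves parity and matchings. Conca and Welker [10] studied the ideals of the corresponding equations.

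## 3 Preliminaries

**Representations:** For even $d\ge2$, let $A$ be the $d\times d$ block diagonal matrix with blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, and put $\langle u,v\rangle=u^{T}Av$. Orthogonality refers to this form. We write $x\succ y$ if $x$ beats $y$. A *representation* of $T$ is a family of vectors $h_x\in\mathbb R^d$ with $\langle h_x,h_y\rangle>0$ whenever $x\succ y$. The least such $d$ is $\dim(T)$. A *forbidden configuration* for rank $d$ is a minimal tournament with $\dim(T)>d$.

**Flips and Feedback Nodes:** The *flip class* $\mathcal F(T)$ consists of the tournaments obtained by reversing all edges across a cut of $T$. Negating the vectors on one side of the cut shows that $\dim$ is constant on $\mathcal F(T)$ [1]. For an ordering of the nodes, count those that beat some earlier node. The minimum of this count over all orderings and all members of $\mathcal F(T)$ is $\mu(T)$.

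**Contraction Sequences:** For disjoint nonempty sets of nodes $P,Q$, put $s(P,Q)=1$ if all edges between them go from $P$ to $Q$. Put $s(P,Q)=-1$ if all go from $Q$ to $P$, and $s(P,Q)=0$ otherwise. The *red graph* of a partition has the parts as vertices, with $P$ and $Q$ adjacent when $s(P,Q)=0$.

A *contraction sequence* is a sequence of partitions $\mathcal P_n,\dots,\mathcal P_1$ that starts with the $n$ singletons and merges two parts at each step. We write $\Gamma_i$ for the red graph of $\mathcal P_i$. The *twin-width* of $T$ is the least $k$ such that, for some contraction sequence, every $\Gamma_i$ has maximum degree at most $k$.

**Sign Patterns:** We use two elementary facts.

- **(S1)** If linear functionals take every pattern of strict signs on $h_1,\dots,h_m$, then these vectors are linearly independent. Indeed, a functional whose signs agree with the coefficients of a dependence would be positive on the zero vector.
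- **(S2)** If a finite subset of $\mathbb R^m$ meets every open orthant, then its convex hull contains $0$. Otherwise some linear functional would be positive on the whole set, whereas every nonzero functional is negative on some open orthant.

**Remark on Notation:** Tournaments have *nodes* and graphs have *vertices*. The neighbourhood of a vertex $v$ is $N(v)$, and $N[v]=N(v)\cup\{v\}$. Subgraphs need not be induced.

## 4 Orthogonal Assignments and Complete Multipartite Subgraphs

This section introduces the weight of a graph and explains what it measures.

**Definition 1.** Let $K$ be a complete multipartite graph with $p\ge2$ nonempty parts of sizes $n_1,\dots,n_p$. Its *value* is
$$\sum_{i=1}^p 2\lceil n_i/2\rceil,$$
except that we subtract $2$ if every $n_i$ is odd and at least $3$. The *weight* $w(\Gamma)$ of a graph is the largest value of a complete multipartite subgraph. If $\Gamma$ has no edges, then $w(\Gamma)=2$.

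The weight is even, is monotone under subgraphs, and ignores isolated vertices. A star with $m$ leaves has weight $2\lceil m/2\rceil+2$, and the clique $K_{k+1}$ has weight $2k+2$.

We will represent each part of a partition by one vector. Parts joined by a red edge get orthogonal vectors, so that later perturbations can produce either sign. To control these perturbations we need linear independence in every neighbourhood.

**Definition 2.** An *orthogonal assignment* for $\Gamma$ is a family of vectors $h_v\in\mathbb R^d$ with $\langle h_u,h_v\rangle=0$ for every edge $uv$. A set of vertices is *free* in the assignment if its vectors are linearly independent. The assignment is *locally free* if $N[v]$ is free for every $v$.

Orthogonal assignments can be generated by a polynomial map. Fix an ordering of the vertices, and let $N^-(v)$ be the set of neighbours that precede $v$. Call an orthogonal assignment *regular* for this ordering if every $N^-(v)$ is free. A locally free assignment is regular for every ordering.

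Given vectors $z=(z_v)$ in $\mathbb R^d$, define $h=\Phi(z)$ one vertex at a time. Let $B_v$ be the matrix with rows $h_u^TA$ for $u\in N^-(v)$, and set
$$h_v=\det(B_vB_v^T)\,z_v-B_v^T\operatorname{adj}(B_vB_v^T)\,B_vz_v. \tag{3}$$
If $N^-(v)$ is empty, this means $h_v=z_v$.

**Lemma 1.** *Fix a graph and an ordering.*

*(a) Every $\Phi(z)$ is an orthogonal assignment, and every regular assignment equals some $\Phi(z)$.*

*(b) A set that is free in some $\Phi(z)$ is free in $\Phi(z)$ for all $z$ in a dense open set.*

*(c) Let $h$ and $h^*$ be regular. Arbitrarily close to $h$ there is an orthogonal assignment in which every set that is free in $h^*$ is free.*

*Proof.* Equation (3) gives $B_vh_v=0$, which is the required orthogonality. If $h$ is regular, its determinants $\det(B_vB_v^T)$ are nonzero. Taking $z_v=h_v/\det(B_vB_v^T)$ gives $\Phi(z)=h$, by induction along the ordering. This proves (a).

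The Euclidean Gram determinant of a set of vectors of $\Phi(z)$ is a polynomial in $z$, which gives (b). For (c), write $h=\Phi(z)$. Then move $z$ slightly into the intersection of the finitely many dense open sets supplied by (a) and (b) for $h^*$. ∎

It remains to decide when a locally free assignment exists.

**Theorem 2. (Characterization of the weight)** *Let $d\ge2$ be even. A graph $\Gamma$ has a locally free assignment in $\mathbb R^d$ if and only if $d\ge w(\Gamma)$.*

The proof is in the Appendix. When the complement of $\Gamma$ is connected, it combines assignments for smaller graphs by Lemma 1. Otherwise it builds an assignment from the maximum matchings of the complement.

## 5 How Many Dimensions Does a Contraction Sequence Cost?

We now prove the main result. The proof follows the sequence backwards, splitting one vector into two nearby vectors at each step.

**Theorem 3. (Upper bound on the representation dimension)** *Let $\Gamma_n,\dots,\Gamma_1$ be the red graphs of a contraction sequence of any tournament in $\mathcal F(T)$. Then*
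$$\dim(T)\le\max_i w(\Gamma_i).$$

*Proof.* Since flips preserve dimension, we may assume that the sequence belongs to $T$. Let $d=\max_iw(\Gamma_i)$. For $i=1,\dots,n$ we construct a locally free assignment $h$ for $\Gamma_i$ in $\mathbb R^d$ such that
$$\operatorname{sign}\langle h_P,h_Q\rangle=s(P,Q)\qquad\text{for all distinct }P,Q\in\mathcal P_i. \tag{4}$$
For $i=1$ any nonzero vector will do. For $i=n$, condition (4) says that $h$ represents $T$.

Suppose that $h$ has been constructed for $\mathcal P_i$, and that $\mathcal P_{i+1}$ splits $P$ into $P'$ and $P''$. Let $N$ be the neighbourhood of $P$ in $\Gamma_i$. The set $N\cup\{P\}$ is free and the form is nondegenerate. Hence there are vectors $a,b,c$ such that, for all $Q\in N$,
$$\langle a,h_Q\rangle=s(P',Q),\qquad \langle b,h_Q\rangle=s(P'',Q),\qquad\langle c,h_Q\rangle=0,$$
$$\langle a,h_P\rangle=\langle b,h_P\rangle=0,\qquad\langle h_P,c\rangle=1.$$
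Adding a multiple of $h_P$ to $a$ preserves these equations, so we may also assume $\langle a,c\rangle=0$. For small $\varepsilon>0$, put
$$h_{P'}=h_P+\varepsilon a,\qquad h_{P''}=h_P+\varepsilon b+\big(\varepsilon\, s(P',P'')-\varepsilon^2\langle a,b\rangle\big)c,$$
and keep the vectors of all other parts.

We check (4) for $\mathcal P_{i+1}$. Expanding gives $\langle h_{P'},h_{P''}\rangle=\varepsilon\, s(P',P'')$. For $Q\in N$ it gives
$$\langle h_{P'},h_Q\rangle=\varepsilon\, s(P',Q),\qquad \langle h_{P''},h_Q\rangle=\varepsilon\, s(P'',Q).$$
For any other part $Q$ we have $s(P',Q)=s(P'',Q)=s(P,Q)\ne0$, and this strict sign is preserved when $\varepsilon$ is small. So (4) holds. In particular, the new family is an orthogonal assignment for $\Gamma_{i+1}$.

The new assignment need not be locally free, but it is regular for any ordering that ends with $P',P''$. Indeed, the earlier neighbours of an old part form a subset of its old neighbourhood, with unchanged vectors. The earlier neighbours of $P'$ and of $P''$ lie in $N\cup\{P'\}$, which is free for small $\varepsilon$.

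By Theorem 2, $\Gamma_{i+1}$ has some locally free assignment $h^*$ in $\mathbb R^d$. Lemma 1(c) now gives a locally free assignment arbitrarily close to ours. It has the required zeros, and if it is close enough it has the required strict signs. This completes the induction. ∎

To see that the weight cannot be lowered, we construct tournaments whose representations must contain a locally free assignment among their convex combinations.

**Lemma 4.** *Let $\Gamma$ be a graph on $\{1,\dots,m\}$, and orient each non-adjacent pair. There is a tournament $T^*$, with nodes partitioned into nonempty sets $X_1,\dots,X_m$, such that:*

*(a) if $i,j$ are distinct and non-adjacent, all edges between $X_i$ and $X_j$ follow the given orientation;*

*(b) the singletons can be merged into $X_1,\dots,X_m$ so that every red graph is a subgraph of $\Gamma$, up to isolated vertices;*

*(c) $\dim(T^*)\ge w(\Gamma)$.*

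*Proof.* Let $X_i$ consist of two blocks $Y_i$ and $Z_i$. Each block has one node $x$ for every function $\sigma_x:N[i]\to\{\pm1\}$. Order all nodes so that the blocks appear as
$$Y_1,\dots,Y_m,Z_1,\dots,Z_m.$$
Suppose $x\in X_i$ precedes $y\in X_j$. If $j\in N[i]$, let $x\succ y$ exactly when $\sigma_x(j)=1$. Otherwise use the given orientation. Then (a) holds.

For (b), process the nodes from last to first, merging each with the already processed nodes of its set $X_i$. An unprocessed node has the same relation to all processed nodes of any one $X_j$, so it meets no red edge. By (a), the processed portions of $X_i$ and $X_j$ can be joined by a red edge only if $ij$ is an edge of $\Gamma$.

For (c), let $(g_x)$ represent $T^*$ in $\mathbb R^d$. For $i=m,\dots,1$ we choose $h_i$ in the convex hull of $\{g_x:x\in Z_i\}$. If $j>i$ is a neighbour of $i$ and $x\in Z_i$, then $\langle g_x,h_j\rangle$ has sign $\sigma_x(j)$. All patterns occur, so by (S2) we can choose $h_i$ orthogonal to every such $h_j$. This gives an orthogonal assignment for $\Gamma$.

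For $x\in Y_i$ and $j\in N[i]$, the number $\langle g_x,h_j\rangle$ also has sign $\sigma_x(j)$. By (S1), $N[i]$ is free. Theorem 2 gives $d\ge w(\Gamma)$. ∎

**Theorem 5. (Optimality for every sequence)** *Let $\Gamma_n,\dots,\Gamma_1$ be the red graphs of any contraction sequence of a tournament $T$. There is a tournament $T^*$ with*
$$\dim(T^*)=\max_iw(\Gamma_i)$$
*that has a contraction sequence in which every red graph is, up to isolated vertices, a subgraph of some $\Gamma_i$.*

*Proof.* Choose $t$ with $w(\Gamma_t)$ largest. Apply Lemma 4 to $\Gamma_t$, orienting its non-adjacent pairs as in $T$. After the merges in Lemma 4(b), copy the merges of $\mathcal P_t,\dots,\mathcal P_1$.

Suppose that two parts of $\mathcal P_i$, with $i\le t$, are non-adjacent in $\Gamma_i$. Then all pairs of $\mathcal P_t$-parts, one taken inside each, are non-adjacent in $\Gamma_t$ and oriented alike. By Lemma 4(a), the corresponding parts of $T^*$ are non-adjacent too. So the sequence has the stated property. Lemma 4(c) and Theorem 3 give the dimension. ∎

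**Remark 1:** Let $f$ be a graph parameter that is monotone under subgraphs and ignores isolated vertices. Suppose Theorem 3 holds with $f$ in place of $w$. Applying it to $T^*$ shows that $\max_if(\Gamma_i)\ge\max_iw(\Gamma_i)$ for every contraction sequence.

**Remark 2:** We have $w(\Gamma)\le4$ exactly when $\Gamma$ has no triangle and no vertex of degree at least $3$. So four dimensions suffice whenever all red graphs are disjoint unions of paths and of cycles of length at least $4$.

## 6 Feedback Nodes, Twin-Width and Forbidden Configurations

We first return to the parameter in (1). Given an ordering and an initial segment $X$, count the nodes outside $X$ that beat some node of $X$. Take the largest count over all initial segments, and let $\nu(T)$ be its minimum over all orderings and all members of $\mathcal F(T)$. This is a flip invariant version of directed pathwidth, and clearly $\nu(T)\le\mu(T)$.

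**Theorem 6. (Exact bound for feedback nodes)** *Every tournament satisfies*
$$\dim(T)\le2\lceil\nu(T)/2\rceil+2\le2\lceil\mu(T)/2\rceil+2.$$
*For every $m\ge0$, some tournament with $\mu(T)\le m$ has dimension $2\lceil m/2\rceil+2$.*

*Proof.* Take a flip and an ordering that attain $\nu(T)$, and merge the nodes from left to right into one growing part. Each red graph is a star with at most $\nu(T)$ leaves, together with isolated vertices. Theorem 3 gives the upper bound.

For the example, start with a transitive tournament ordered as $Y,p,Z,q$, in which earlier nodes win, $p$ and $q$ are single nodes, and $|Y|=|Z|=2^m$. Append a set $F$ of $m$ nodes. Let each of $Y$ and $Z$ realize all patterns of wins and losses against $F$, and orient the remaining edges arbitrarily. Only nodes of $F$ can beat an earlier node, so $\mu\le m$.

In any representation, the functionals $\pm\langle h_x,\cdot\rangle$ with $x\in Y\cup Z$ take all sign patterns on the vectors of $F\cup\{p,q\}$. By (S1) the dimension is at least $m+2$, and it is even. ∎

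**Theorem 7. (Exact bound for twin-width)** *For every $k\ge0$, the largest dimension of a tournament of twin-width at most $k$ is $2k+2$.*

*Proof.* Consider a complete multipartite graph with maximum degree at most $k$. Let it have $r$ vertices and $p\ge2$ parts, the smallest of size $a$. Then $r\le k+a$ and $a(p-1)\le k$. The second inequality gives $a+p\le k+2$. So the value of the graph is at most $r+p\le2k+2$, and Theorem 3 gives the upper bound.

For equality, apply Lemma 4 to $K_{k+1}$ and then merge the $k+1$ parts in any order. All red degrees are at most $k$, and the dimension is at least $2k+2$. ∎

Neither $\mu$ nor twin-width increases on passing to a sub-tournament. Taking minimal sub-tournaments of dimension greater than $d$ in the examples above gives the following.

**Corollary 1. (Simplest forbidden configurations)** *Let $d\ge2$ be even. Among the forbidden configurations for rank $d$, the least value of $\mu$ is exactly $d-1$, and the least twin-width is exactly $d/2$.*

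For comparison, (1) gives only $\mu\ge d/2$.

**Remark 3:** The gain over (1) can be linear in the number of nodes. Let $T_0$ be a single node, and form $T_j$ from three copies of $T_{j-1}$ that beat one another cyclically. Contracting the copies recursively, one at a time, and then merging them never creates more than one red edge. Hence $\dim(T_j)\le4$.

A transitive set meets at most two of the copies, so by induction it has at most $2^j$ nodes. A set that becomes transitive after a flip is a union of two transitive sets. In any ordering, the nodes that beat no earlier node form a transitive set. Therefore $\mu(T_j)\ge3^j-2^{j+1}$, and for $n=3^j$ the bound (1) is $(2-o(1))n$.

### 6.1 Consequences for Sign Rank

The sign rank of a $\pm1$ matrix $G$ is the least rank of a real matrix with the same strict signs. A contraction sequence of $G$ merges row parts with row parts and column parts with column parts, until one of each remains. A row part and a column part are joined by a red edge when their block is not constant.

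**Theorem 8.** *Suppose $G$ has a contraction sequence in which every complete bipartite red subgraph has at most $\beta$ vertices. Then its sign rank is at most $\beta+2$. If all red degrees are at most $k$, where $k\ge2$, then its sign rank is at most $2k$, and this is best possible.*

*Proof.* Order the rows so that every row part in the sequence is an interval, and do the same for the columns. Form a tournament that is transitive on the rows and on the columns in these orders, and follows $G$ between them. It has the same red graphs as $G$, and any representation of it realizes the signs of $G$.

The red graphs are bipartite. The value of $K_{a,b}$ is at most $a+b+2$. If $a,b\le k$ and $k\ge2$, it is also at most $2k$. Indeed, it equals $2\lceil(a+b)/2\rceil$ unless one part is a singleton and the other has odd size $b$, in which case it is $b+3\le 2k$. Theorem 3 gives both upper bounds.

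For sharpness, apply Lemma 4 to $K_{k,k}$, and let $G$ record the edges between the two sides. The merges of Lemma 4(b), followed by any merges within the sides, have red degree at most $k$. Suppose $G_{xy}=\operatorname{sign}(g_x^Tg_y)$ with vectors in $\mathbb R^d$. Repeat the proof of Lemma 4(c) with the dot product, using $N(i)$ in place of $N[i]$. It yields $k$ linearly independent vectors on each side, with all dot products between the sides equal to zero. Hence $d\ge2k$. ∎

## 7 Conclusion

We have determined exactly how many dimensions a sequence of red graphs can force. This gives the optimal form of the upper bound of [1], and applies to tournaments that are far from transitive. The optimality is over all tournaments with the given red graphs, so an individual tournament may have smaller dimension. Our construction also uses successively smaller perturbations. It would be useful to know whether the same dimensions can be reached with coordinates of polynomial bit length.

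## A Appendix

We use three standard results. The first two can be found in [11].

- **Gallai–Edmonds theorem.** In a graph $H$, let $D$ be the set of vertices missed by some maximum matching. Let $S$ be the set of vertices outside $D$ with a neighbour in $D$. The odd components of $H-S$ are exactly the components of $H[D]$. If there are $o$ of them, a maximum matching misses $o-|S|$ vertices.
- **Tutte matrix.** Consider a skew symmetric matrix whose entries above the diagonal are algebraically independent on the edges of $H$ and zero elsewhere. Its rank is twice the size of a maximum matching of $H$.
- **Skew symmetric forms.** The *radical* of a space with a skew symmetric form is the subspace orthogonal to the whole space. A space of dimension $m$ with radical of dimension $\delta$ embeds, preserving the form, in a nondegenerate space of dimension $m+\delta$. A nondegenerate space of dimension at most $d$ embeds in $(\mathbb R^d,\langle\cdot,\cdot\rangle)$. In a nondegenerate space, a subspace on which the form vanishes has at most half the dimension.

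### Proof of Theorem 2

**Necessity.** Let $h$ be locally free in $\mathbb R^d$. Consider a complete multipartite subgraph with parts $C_1,\dots,C_p$, where $p\ge2$. Let $m$ be its number of vertices and $o$ its number of odd parts. Its value is $m+o$, or $m+o-2$ if all parts are odd and have size at least $3$. We show that $d$ is at least this value.

Let $V_i$ be the span of the vectors of $C_i$. These spaces are pairwise orthogonal. The union of any $p-1$ parts lies in a neighbourhood, so it is free. Thus $\dim V_i=|C_i|$, and the sum of any $p-1$ of the $V_i$ is direct.

Write $V_i=E_i\oplus R_i$, where $R_i$ is the radical of $V_i$ and $E_i$ is nondegenerate. Put $r_i=\dim R_i$, so that $r_i\equiv|C_i|\pmod2$. The sum $E$ of the $E_i$ is direct and nondegenerate. The space $R=\sum_iR_i$ lies in $E^\perp$, and the form vanishes on $R$. Hence
$$d\ge\dim E+2\dim R=m-\sum_ir_i+2\dim R. \tag{5}$$

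Suppose that some $r_i$ is zero, or that some part is a singleton. In the latter case all $m$ vertices lie in one closed neighbourhood. In both cases the sum of the $R_i$ is direct, and (5) gives $d\ge m+\sum_ir_i\ge m+o$.

Otherwise no part is a singleton and every $r_i\ge1$. Let $r_1$ be the smallest. Since $\dim R\ge\sum_{i\ge2}r_i$, inequality (5) gives
$$d\ge m+(r_2-r_1)+\sum_{i\ge3}r_i\ge m+p-2.$$
If all parts are odd, this is the required bound. If some part is even, then $p\ge o+1$, so $d\ge m+o-1$. Both $d$ and $m+o$ are even, so $d\ge m+o$.

**Sufficiency.** Let $d\ge w(\Gamma)$, and let $V$ be the vertex set. We use induction on $|V|$, the case of one vertex being immediate. By monotonicity of $w$, every proper induced subgraph has a locally free assignment in $\mathbb R^d$. Let $H$ be the complement of $\Gamma$. Neighbourhoods $N(v)$ and $N[v]$ continue to refer to $\Gamma$.

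**Case 1: $H$ is connected.** For $v\in V$, let $\mathcal B_v$ be the set of orthogonal assignments for $\Gamma$ in which $N[v]$ is free and whose restriction to $\Gamma-v$ is locally free. Each $\mathcal B_v$ is relatively open in the set of all orthogonal assignments.

*Each $\mathcal B_v$ is nonempty.* Order the vertices with $N(v)$ first and $v$ last, and consider the map $\Phi$. Its coordinates on $V\setminus\{v\}$ form the corresponding map for $\Gamma-v$. Its coordinates on $N[v]$ form the corresponding map for the graph induced on $N[v]$, because all earlier neighbours of a vertex of $N[v]$ lie in $N[v]$.

Since $v$ has a neighbour in $H$, both graphs are proper induced subgraphs and have locally free assignments. By Lemma 1(a), each closed neighbourhood of $\Gamma-v$ is free in some $\Phi(z)$, and so is $N[v]$. By Lemma 1(b), a single $z$ works for all these sets. Then $\Phi(z)\in\mathcal B_v$.

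*If $uv$ is an edge of $H$, every member of $\mathcal B_v$ is a limit of members of $\mathcal B_u$.* Take an ordering that ends with $u,v$. Members of $\mathcal B_v$ are regular for it. Since $u$ and $v$ are not adjacent in $\Gamma$, exchanging them changes none of the sets $N^-(x)$. So members of $\mathcal B_u$ are regular for the same ordering. The claim follows from Lemma 1(c) with any $h^*\in\mathcal B_u$.

Now take a walk $v_1,v_2,\dots$ in $H$ that visits every vertex, and start with a member of $\mathcal B_{v_1}$. At step $j$, move it into $\mathcal B_{v_{j+1}}$ by a perturbation small enough to stay in the relatively open sets $\mathcal B_{v_1},\dots,\mathcal B_{v_j}$. The final assignment lies in every $\mathcal B_v$, so it is locally free.

**Case 2: $H$ is disconnected.** Let $D$ and $S$ be as in the Gallai–Edmonds theorem for $H$, and let $\delta$ be the number of vertices missed by a maximum matching. Let $C_1,\dots,C_p$ be the components of $H-S$.

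Every vertex of $S$ has an $H$-neighbour in $D$, so every component of $H$ contains a vertex outside $S$. Thus $p\ge2$. The sets $C_i$ are the parts of a complete multipartite subgraph $K$ of $\Gamma$. If $o$ of them are odd, then
$$\sum_i2\lceil|C_i|/2\rceil=|V|-|S|+o=|V|+\delta. \tag{6}$$

Give $\mathbb R^V$ the form defined by a Tutte matrix $M$ of $H$. Its radical is $\ker M$, which has dimension $\delta$. Embed it in a nondegenerate space $E$ of dimension $|V|+\delta$. The standard basis vectors $e_v$ are linearly independent, and $e_u,e_v$ are orthogonal whenever $uv$ is an edge of $\Gamma$. They therefore form a locally free assignment in $E$. If the value of $K$ is the sum in (6), then $\dim E\le w(\Gamma)\le d$, and we are done.

It remains to save two dimensions when every $C_i$ is odd and has size at least $3$. In this case $D=V\setminus S$. Every vertex has an $H$-neighbour in $D$: for vertices of $S$ this is the definition, and for vertices of $D$ it holds because no $C_i$ is a singleton. Hence
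$$D\not\subseteq N[v]\qquad\text{for every }v\in V. \tag{7}$$

For $v\in D$, deleting $v$ from $H$ does not change the size of a maximum matching. So deleting row and column $v$ does not change the rank of $M$, and column $v$ is a linear combination of the other columns. Thus some vector of $\ker M$ is nonzero at $v$. A generic linear combination of these vectors gives $\rho\in\ker M$ that is nonzero at every vertex of $D$.

All the vectors $e_v$ lie in $\rho^\perp\subseteq E$. The form descends to a nondegenerate form on $\rho^\perp/\mathbb R\rho$. This quotient has dimension $|V|+\delta-2$, which is the value of $K$ and so is at most $d$.

The images of the $e_v$ form an orthogonal assignment in the quotient. A set of these images is linearly dependent only if its index set contains the support of $\rho$, and hence contains $D$. By (7), every $N[v]$ is free. Embedding the quotient in $\mathbb R^d$ completes the proof. ∎
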